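\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic,cite}

\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\myParagraph}[1]{\smallskip\textbf{#1.}}

\newtheorem{mydef}{Definition}
\newtheorem{myproblem}{Problem}
\newtheorem{mytheorem}{Theorem}
\newtheorem{myprop}{Proposition}
\newtheorem{mylemma}{Lemma}

\title{\huge\bf A Short Proof for Resilient Monotone Sequential Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sensors, actuators, and data must often be chosen over several time steps while an adversary disables some of each step's choices. Tzoumas, Jadbabaie, and Pappas gave an adaptive algorithm for this task. They proved that it retains a fraction $(1-c_f)^5$ of the optimal value for a monotone objective $f$ of total curvature $c_f$, and a fraction $(1-\kappa_f)^4$ for a monotone submodular objective of curvature $\kappa_f$. We give a short, self-contained proof of their theorem. It weighs each element by its largest marginal gain, and pairs the algorithm's surviving elements with those of an optimal player. One argument covers both cases and lowers both exponents to~$2$. Explicit instances show that the resulting bounds cannot be improved for this algorithm.
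\end{abstract}

\section{Introduction}

Many design tasks in control and learning call for a small selection at every time step:
\begin{itemize}
\item \textit{Sensor scheduling}: which measurements should a battery-limited robot take next?
\item \textit{Data selection}: which records of each incoming batch should a predictor keep?
\end{itemize}
Such tasks maximize a monotone function $f(\calA_1\cup\cdots\cup\calA_T)$ over sets of prescribed sizes, and are classically approached by greedy selection~\cite{fisher}. If some chosen elements can be attacked, the task becomes a game between a designer and an attacker (Problem~\ref{pr:main} below).

Tzoumas, Jadbabaie, and Pappas~\cite{source} introduced this game, along with an algorithm that combines ``bait'' elements with greedily chosen ones. Their main theorem gives the factor $(1-\kappa_f)^4$ for submodular $f$, and $(1-c_f)^5$ in general. Its proof passes from the surviving elements to the greedy ones, from those to the output of an auxiliary algorithm, from that to an attack-free optimum, and finally, by repeated min-max inequalities, to the value of the game. The supporting appendix has seven lemmas and two corollaries. The journal version~\cite[Theorem~10]{journal} retains the auxiliary algorithm and, for $T>1$, the exponents.

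More is known for a single step. Orlin, Schulz, and Udwani~\cite{orlin} obtained constant factors for submodular $f$ and few removals. Curvature bounds for any number of removals appear in~\cite{single}. Non-submodular objectives are treated in~\cite{bogunovic,matroid}, with the factor $(1-c_f)^3$ in~\cite{matroid}. Closest in spirit to our work is a note of Corah~\cite{corah}, who improves the guarantee for resilient submodular maximization by changing the algorithm so that every element is chosen as bait. We also treat all selected elements alike, but only in the analysis: the algorithm of~\cite{source} is unchanged, and $f$ need not be submodular.

\myParagraph{Contributions} This paper offers the following:
\begin{itemize}
\item (\textit{Short proof}) We prove~\cite[Theorem~1]{source} from two observations. Each selected element was at some point preferred to each unselected element of its step. Also, the attacker can deny an optimal designer the very elements that the algorithm loses. Together, these let us compare the two players' survivors directly, with none of the intermediate solutions above.
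\item (\textit{Stronger bounds}) The proof gives $(1-\kappa_f)^2$ and $(1-c_f)^2$, for every horizon and every history of removals.
\item (\textit{Tightness}) These factors are exact for the algorithm. In particular, the bound $(1-c_f)^5$ is not tight, which answers a question left open in~\cite{source}.
\end{itemize}

The ingredients have precedents. Curvature is used to approximate a submodular function by a modular one in~\cite{iyer}. Element-by-element comparison with an optimum is standard in the analysis of greedy algorithms; see~\cite[Section~8]{svw} and~\cite[Lemma~5]{source}. Our Lemma~\ref{lem:game} is the multi-step form of a bound of~\cite{orlin}, also used in~\cite{bogunovic}; its special case for the bait sets is~\cite[Lemma~7]{source}. The saving comes from applying that bound to the removed sets, and from using weights under which bait and greedy elements obey the same inequality. Our proofs invoke none of these results.

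\myParagraph{Notation} Sets are written in calligraphic letters. We abbreviate $f(\{v\})$ to $f(v)$, and write $f(v|\calX)\triangleq f(\calX\cup\{v\})-f(\calX)$ for a marginal gain. For sets indexed by time, $\calX_{1:t}\triangleq\calX_1\cup\cdots\cup\calX_t$ and $\calX_{1:0}\triangleq\emptyset$.

\section{Resilient Monotone Sequential Maximization}

We recall the problem of~\cite{source}. Elements are labeled by their time step, so the finite ground sets $\calV_1,\ldots,\calV_T$ are disjoint, and a sequence of selections can be identified with its union. Let $\calV\triangleq\calV_{1:T}$.

\begin{mydef}[Monotonicity]
A function $f:2^\calV\to\mathbb{R}$ is \emph{non-decreasing} if $f(\calX)\leq f(\calY)$ whenever $\calX\subseteq\calY$.
\end{mydef}

\begin{myproblem}\label{pr:main}
Given a non-decreasing $f:2^\calV\to\mathbb{R}$ with $f(\emptyset)=0$, and integers $0\leq\beta_t\leq\alpha_t\leq|\calV_t|$, solve
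\begin{equation}\label{eq:game}
f^\star\triangleq\max_{\calA_1}\min_{\calB_1}\cdots\max_{\calA_T}\min_{\calB_T}\;f(\calA_{1:T}\setminus\calB_{1:T}),
\end{equation}
where $\calB_t\subseteq\calA_t\subseteq\calV_t$, $|\calA_t|=\alpha_t$, and $|\calB_t|\leq\beta_t$.
\end{myproblem}

The \emph{designer} chooses the sets $\calA_t$ and the \emph{attacker} chooses the sets $\calB_t$, each with knowledge of all earlier moves. An \emph{optimal} designer picks a maximizer in eq.~\eqref{eq:game} at every turn, and so ends with value at least $f^\star$ however the attacker plays.

\section{Adaptive Algorithm for Problem~\ref{pr:main}}

Algorithm~\ref{alg:main} is the algorithm of~\cite{source}. At step $t$, it sets aside as bait the $\beta_t$ individually most valuable elements. It then adds $\alpha_t-\beta_t$ further elements greedily, given the survivors of earlier steps and disregarding the current bait. Ties are broken arbitrarily.

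\begin{algorithm}[t]
\caption{Adaptive algorithm of~\cite{source}.}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE An instance of Problem~\ref{pr:main}; before each step $t\geq2$, the realized removal $\calB_{t-1}$.
\ENSURE The set $\calA_t$, at each step $t$.
\FOR{$t=1,\ldots,T$}
\STATE $\calS_{t,1}\leftarrow$ the $\beta_t$ elements $v\in\calV_t$ with largest $f(v)$;\label{line:bait}
\STATE $\calS_{t,2}\leftarrow\emptyset$;
\WHILE{$|\calS_{t,2}|<\alpha_t-\beta_t$}
\STATE $\calX\leftarrow(\calA_{1:t-1}\setminus\calB_{1:t-1})\cup\calS_{t,2}$;\label{line:context}
\STATE add to $\calS_{t,2}$ an element $y\in\calV_t\setminus(\calS_{t,1}\cup\calS_{t,2})$ that maximizes $f(\calX\cup\{y\})$;\label{line:greedy}
\ENDWHILE
\STATE $\calA_t\leftarrow\calS_{t,1}\cup\calS_{t,2}$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Performance Guarantees for Algorithm~\ref{alg:main}}

The guarantees depend on how much an element's marginal gain can vary with the set to which it is added.

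\subsection{Curvature and total curvature}

\begin{mydef}[Submodularity and curvature~\cite{conforti}]
A function $f$ is \emph{submodular} if $f(v|\calX)\geq f(v|\calY)$ whenever $\calX\subseteq\calY\subseteq\calV\setminus\{v\}$. If $f$ is also non-decreasing, with $f(\emptyset)=0$ and all $f(v)>0$, its \emph{curvature} is
\[
\kappa_f\triangleq1-\min_{v\in\calV}\frac{f(v|\calV\setminus\{v\})}{f(v)}.
\]
\end{mydef}

\begin{mydef}[Total curvature~\cite{svw}]
The \emph{total curvature} of a non-decreasing $f$ is the least $c_f\in[0,1]$ such that
\begin{equation}\label{eq:curv}
f(v|\calX)\geq(1-c_f)f(v|\calY)
\end{equation}
for all $v\in\calV$ and all $\calX,\calY\subseteq\calV\setminus\{v\}$.
\end{mydef}

Thus $1-c_f$ is the smallest ratio $f(v|\calX)/f(v|\calY)$, as in~\cite{source}; the form~\eqref{eq:curv} avoids zero denominators. For submodular $f$, the smallest and largest gains of $v$ are $f(v|\calV\setminus\{v\})$ and $f(v)$, so $c_f=\kappa_f$.

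\subsection{Performance analysis for Algorithm~\ref{alg:main}}

\begin{mytheorem}[Performance of Algorithm~\ref{alg:main}]\label{th:main}
Run Algorithm~\ref{alg:main} on an instance of Problem~\ref{pr:main}, against any realized removals $\calB_t$.
\begin{enumerate}
\item \emph{(Approximation performance)} The outputs satisfy $\calA_t\subseteq\calV_t$ and $|\calA_t|=\alpha_t$. For all sets $\calD_t\subseteq\calA_t$ with $|\calD_t|\leq\beta_t$,
\begin{equation}\label{eq:main}
f(\calA_{1:T}\setminus\calD_{1:T})\geq(1-c_f)^2f^\star.
\end{equation}
If $f$ is submodular, the factor equals $(1-\kappa_f)^2$.
\item \emph{(Running time)} Step $t$ evaluates $f$ at most $|\calV_t|(\alpha_t-\beta_t+1)$ times, which is $O(|\calV_t|(\alpha_t-\beta_t))$ for $\alpha_t>\beta_t$.\footnote{If $\alpha_t=\beta_t$, line~\ref{line:bait} still makes $|\calV_t|$ evaluations, a term that the statement in~\cite{source} suppresses. At such a step one may instead choose $\calA_t$ arbitrarily, with no evaluations. The proof of ineq.~\eqref{eq:main} is unaffected, since its sets $\calR_t$ and $\calO_t$ are then empty.}
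\end{enumerate}
\end{mytheorem}

\myParagraph{Recovering the original theorem} Let $\calD_{1:T}$ be a worst-case removal from $\calA_{1:T}$, denoted $\calB^\star(\calA_{1:T})$ in~\cite{source}. Since $(1-\kappa_f)^2\geq(1-\kappa_f)^4$ and $(1-c_f)^2\geq(1-c_f)^5$, we obtain~\cite[Theorem~1]{source}. The removal $\calD_{1:T}$ may be chosen in hindsight, and need not agree with what the algorithm observed.

\myParagraph{A refinement for observed removals} When the two do agree, submodularity saves another factor. This supplement plays no part in the proof of Theorem~\ref{th:main}.

\begin{myprop}\label{prop:observed}
In Theorem~\ref{th:main}, suppose that $f$ is submodular and that $\calB_t\subseteq\calD_t$ for all $t<T$. Then
\[
f(\calA_{1:T}\setminus\calD_{1:T})\geq(1-\kappa_f)f^\star.
\]
\end{myprop}

For $T=1$ the condition on the removals is vacuous, so this improves the one-step factor $(1-\kappa_f)(1-e^{-\kappa_f})/\kappa_f$ of~\cite[Theorem~10]{journal}.

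\section{Worst-Case Instances}

We show that no larger function of the curvature can replace any of the above factors. Fix $\gamma\in(0,1)$ and an integer $k\geq2$. For $r>0$, let $\phi_r(0)\triangleq0$ and $\phi_r(n)\triangleq1+r(n-1)$ for $n\geq1$.

\myParagraph{Non-decreasing objectives} Let $T=1$, $\alpha_1=2k$, and $\beta_1=k$. Split $\calV$ into sets $\calP,\calQ,\calU$ of sizes $k,k,2k$, and let
\begin{equation}\label{eq:example}
f(\calX)=\phi_\gamma(|\calX\cap\calP|)+|\calX\cap\calQ|+\phi_{1/\gamma}(|\calX\cap\calU|).
\end{equation}
The gains are $1$ or $\gamma$ on $\calP$, always $1$ on $\calQ$, and $1$ or $1/\gamma$ on $\calU$. Hence $1-c_f=\gamma$. Breaking ties suitably, Algorithm~\ref{alg:main} takes $\calS_{1,1}=\calP$ and $\calS_{1,2}=\calQ$. Removing $\calQ$ leaves the value $\phi_\gamma(k)$, whereas selecting $\calU$ shows that $f^\star\geq\phi_{1/\gamma}(k)$. The ratio of these two numbers tends to $(1-c_f)^2$ as $k\to\infty$.

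\myParagraph{Submodular objectives, observed removals} Replace the last term of eq.~\eqref{eq:example} by $|\calX\cap\calU|$. Then $f$ is submodular with $1-\kappa_f=\gamma$, and the same run has ratio at most $\phi_\gamma(k)/k\to1-\kappa_f$.

\myParagraph{Submodular objectives, removals in hindsight} Let $T=k+1$, $\calV_1=\{z\}$, and $\alpha_1=\beta_1=1$. For $t\geq2$, let $\calV_t=\{p_t,q_t,u_t\}$, $\alpha_t=2$, and $\beta_t=1$. Let $\calP,\calQ,\calU$ collect the $p_t,q_t,u_t$, respectively. Put $m(\calX)\triangleq|\calX\cap\calU|+k|\calX\cap\{z\}|$ and
\begin{align*}
f(\calX)={}&|\calX\cap\calP|+\gamma\,\phi_\gamma(|\calX\cap\calQ|)\\
&+\gamma\,m(\calX)+(1-\gamma)\min\{k,m(\calX)\}.
\end{align*}
As $\calX$ grows, the gain of $p_t$ stays $1$, while the gains of $q_t$, $u_t$, and $z$ decrease from $\gamma$, $1$, and $k$ to $\gamma^2$, $\gamma$, and $\gamma k$. So $f$ is submodular with $1-\kappa_f=\gamma$.

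Suppose the attacker spares $z$. At each $t\geq2$, the algorithm may take $p_t$ as bait and then $q_t$, whose gain $\gamma$ ties with that of $u_t$; let the realized removal be $\{q_t\}$. In hindsight, removing $z$ and $\calP$ leaves $\gamma\phi_\gamma(k)$. Selecting $\{p_t,u_t\}$ at every $t\geq2$ shows that $f^\star\geq k$, and $\gamma\phi_\gamma(k)/k\to(1-\kappa_f)^2$.

\section{Concluding Remarks \& Future Work}

The guarantee of~\cite{source} follows, with its best possible exponent, from a single pairing of surviving elements. The proof applies to any rule that selects, one at a time, an unselected element of largest gain with respect to some set of earlier selections.

Our worst-case instances concern Algorithm~\ref{alg:main} only. We do not know whether another algorithm with polynomially many evaluations attains the factor $1-c_f$, which is achievable in the absence of attacks~\cite{svw}.

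\begin{thebibliography}{99}
\bibitem{fisher} M.~L. Fisher, G.~L. Nemhauser, and L.~A. Wolsey, ``An analysis of approximations for maximizing submodular set functions---II,'' \emph{Mathematical Programming Study}, vol.~8, 1978.
\bibitem{source} V.~Tzoumas, A.~Jadbabaie, and G.~J. Pappas, ``Resilient monotone sequential maximization,'' arXiv:1803.07954, 2018.
\bibitem{journal} V.~Tzoumas, A.~Jadbabaie, and G.~J. Pappas, ``Robust and adaptive sequential submodular optimization,'' \emph{IEEE Transactions on Automatic Control}; arXiv:1909.11783.
\bibitem{orlin} J.~B. Orlin, A.~S. Schulz, and R.~Udwani, ``Robust monotone submodular function maximization,'' in \emph{IPCO}, 2016; arXiv:1507.06616.
\bibitem{single} V.~Tzoumas, K.~Gatsis, A.~Jadbabaie, and G.~J. Pappas, ``Resilient monotone submodular function maximization,'' in \emph{IEEE Conference on Decision and Control}, 2017; arXiv:1703.07280.
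\bibitem{bogunovic} I.~Bogunovic, J.~Zhao, and V.~Cevher, ``Robust maximization of non-submodular objectives,'' in \emph{AISTATS}, 2018; arXiv:1802.07073.
\bibitem{matroid} V.~Tzoumas, A.~Jadbabaie, and G.~J. Pappas, ``Resilient non-submodular maximization over matroid constraints,'' arXiv:1804.01013, 2018.
\bibitem{corah} M.~Corah, ``A simple bound for resilient submodular maximization with curvature,'' arXiv:2105.04793, 2021.
\bibitem{iyer} R.~Iyer, S.~Jegelka, and J.~Bilmes, ``Curvature and optimal algorithms for learning and minimizing submodular functions,'' in \emph{Advances in Neural Information Processing Systems}, 2013; arXiv:1311.2110.
\bibitem{svw} M.~Sviridenko, J.~Vondr\'ak, and J.~Ward, ``Optimal approximation for submodular and supermodular optimization with bounded curvature,'' \emph{Mathematics of Operations Research}, vol.~42, 2017; arXiv:1311.4728.
\bibitem{conforti} M.~Conforti and G.~Cornu\'ejols, ``Submodular set functions, matroids and the greedy algorithm: Tight worst-case bounds and some generalizations of the Rado--Edmonds theorem,'' \emph{Discrete Applied Mathematics}, vol.~7, 1984.
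\end{thebibliography}

\appendices

\section{Notation}

Let $\gamma\triangleq1-c_f$, and weigh each element by its largest gain:
\[
w(v)\triangleq\max_{\calY\subseteq\calV\setminus\{v\}}f(v|\calY),\qquad w(\calX)\triangleq\sum_{v\in\calX}w(v).
\]
The weights are non-negative, and ineq.~\eqref{eq:curv} gives
\begin{equation}\label{eq:gain}
\gamma\,w(v)\leq f(v|\calX)\leq w(v)\quad\text{for all }v\notin\calX.
\end{equation}
Building a set from $\emptyset$ one element at a time, and summing the gains, we get
\begin{equation}\label{eq:sets}
\gamma\,w(\calX)\leq f(\calX)\leq w(\calX)\quad\text{for all }\calX\subseteq\calV.
\end{equation}

\section{Preliminary Lemmas}

\begin{mylemma}\label{lem:choice}
In any run of Algorithm~\ref{alg:main}, if $a\in\calA_t$ and $u\in\calV_t\setminus\calA_t$, then $w(a)\geq\gamma\,w(u)$.
\end{mylemma}

\paragraph*{Proof of Lemma~\ref{lem:choice}}
Let $\calX_a=\emptyset$ if $a$ is bait. Otherwise, let $\calX_a$ be the set in line~\ref{line:context} when $a$ is picked. In both cases $\calX_a$ contains neither $a$ nor $u$, and $a$ was preferred to $u$ by comparing their gains with respect to $\calX_a$. By ineq.~\eqref{eq:gain},
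\begin{equation}\label{eq:choice}
w(a)\geq f(a|\calX_a)\geq f(u|\calX_a)\geq\gamma\,w(u).
\end{equation}
\hfill$\blacksquare$

\begin{mylemma}\label{lem:game}
For any sets $\calD_t\subseteq\calV_t$ with $|\calD_t|=\beta_t$, there are sets $\calO_t\subseteq\calV_t\setminus\calD_t$ with $|\calO_t|=\alpha_t-\beta_t$ and $f(\calO_{1:T})\geq f^\star$.
\end{mylemma}

\paragraph*{Proof of Lemma~\ref{lem:game}}
With the sets $\calD_t$ fixed, let an optimal designer play a new game against the following attacker. At step $t$, it removes every selected element that lies in $\calD_t$, and then arbitrary further ones until exactly $\beta_t$ are gone. Let $\calO_t$ be what remains. These moves are legal, so the designer ends with value $f(\calO_{1:T})\geq f^\star$.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

\subsection{Part 1 (approximation performance)}

The set $\calA_t$ is the disjoint union of $\beta_t$ and $\alpha_t-\beta_t$ elements of $\calV_t$, so it has size $\alpha_t$. Enlarging $\calD_t$ within $\calA_t$ cannot increase the left side of ineq.~\eqref{eq:main}, so we may assume $|\calD_t|=\beta_t$.

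Let $\calR_t\triangleq\calA_t\setminus\calD_t$, and take $\calO_t$ from Lemma~\ref{lem:game}. These two sets have the same size. Pair each $a\in\calR_t$ with a distinct $u\in\calO_t$, pairing common elements with themselves. If $u\neq a$, then $u$ lies in neither $\calR_t$ nor $\calD_t$, so $u\notin\calA_t$, and Lemma~\ref{lem:choice} gives $w(a)\geq\gamma\,w(u)$. If $u=a$, this inequality is trivial. Summing over all pairs and all $t$, and using ineq.~\eqref{eq:sets} twice,
\begin{align*}
f(\calR_{1:T})\geq\gamma\,w(\calR_{1:T})&\geq\gamma^2w(\calO_{1:T})\\
&\geq\gamma^2f(\calO_{1:T})\geq\gamma^2f^\star.
\end{align*}
This is ineq.~\eqref{eq:main}. For submodular $f$, recall that $c_f=\kappa_f$.\hfill$\blacksquare$

\subsection{Part 2 (running time)}

At step $t$, line~\ref{line:bait} runs once and line~\ref{line:greedy} runs $\alpha_t-\beta_t$ times. Each run takes at most $|\calV_t|$ evaluations of $f$.\hfill$\blacksquare$

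\section{Proof of Proposition~\ref{prop:observed}}

Use the sets and the pairing of Appendix~\ref{app:main}; enlarging $\calD_t$ preserves $\calB_t\subseteq\calD_t$. By submodularity, $w(v)=f(v)$ for all $v$. List the elements of $\calR_{1:T}$ with the greedy ones first, in the order they were picked, and the bait last. Let $g(a)$ be the gain of $a$ with respect to its predecessors in this list. We claim that $g(a)\geq\gamma\,w(u)$ for every pair $(a,u)$:
\begin{itemize}
\item If $u=a$, this is ineq.~\eqref{eq:gain}.
\item If $u\neq a$ and $a$ is bait, then $u$ was not selected, so $g(a)\geq\gamma f(a)\geq\gamma f(u)=\gamma\,w(u)$.
\item If $u\neq a$ and $a$ is greedy, then the predecessors of $a$ lie in $\calX_a$, because $\calR_s\subseteq\calA_s\setminus\calB_s$ for all $s<T$. Submodularity and ineq.~\eqref{eq:choice} give $g(a)\geq f(a|\calX_a)\geq\gamma\,w(u)$.
\end{itemize}
Summing over all pairs gives $f(\calR_{1:T})\geq\gamma\,w(\calO_{1:T})\geq\gamma f^\star$.\hfill$\blacksquare$

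\end{document}
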